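\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\J}{\mathbf J}
\newcommand{\dfn}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The permanent of a random band matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15A15, 15B52}


\begin{abstract}
Let $X$ be an $n\times n$ periodic band matrix, in any lattice dimension, with a symmetric doubly stochastic variance profile. Its entries are multiples of independent copies of a centered random variable with finite fourth moment. We show that if the band contains at least $C\log n$ entries in each row, then with probability tending to one
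$$
|\per X|=e^{-n/2+o(n)},
$$
and the roots of $\per(z-X)$ obey the circular law. The entries may be discrete, and for the first statement the order $\log n$ cannot be lowered in general. If the law of the entries is H\"older continuous, both statements hold for every doubly stochastic variance profile whose largest entry tends to zero. For stationary ergodic matrices of fixed bandwidth, with logarithmic moments and an i.i.d.\ diagonal of bounded density, we show that the growth rate and the limiting distribution of the roots exist.
\end{abstract}

\maketitle

\section{introduction}

How large is the permanent of a random matrix in which most entries are zero? A finer form of this question asks for the location of the \emph{permanental roots} of an $n\times n$ matrix $X$, that is, of the zeros of $\per(z-X)$. Here and below a scalar stands for the corresponding multiple of the identity. If $\mu_X$ is the normalized counting measure of the roots, then both questions concern the function
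$$
\frac1n\log|\per(z-X)|=\int\log|z-w|\,d\mu_X(w).
$$
For the determinant, this function is studied through singular values. The permanent has no such tool, and the difficulty is to rule out cancellation among its terms.

\smallskip

For a full matrix $Y$ of independent random signs, Tao and Vu \cite{TV} proved that with high probability
$$
|\per Y|=n^{n/2+o(n)},
$$
and Kwan and Sauermann \cite{KS} proved the same for symmetric matrices. Hunter, Kwan and Sauermann \cite{HKS} later obtained
\begin{align}\label{HKS bound}
\sup_a\p\Big[\per Y=a\Big]\le e^{-cn}.
\end{align}
The study of permanental roots of random matrices was started by Fyodorov \cite{F}, who conjectured their limiting distribution for the classical ensembles. For the Ginibre ensemble the predicted limit is the uniform measure on a disc. Koehler and Leung \cite{KL} studied the zeros of a related polynomial, with the all-ones matrix in place of the identity.

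\smallskip

These works concern dense matrices. A bound that holds for every zero pattern was found by Friedland and Giladi \cite{FG}. They state it for the determinant and note that the proof covers the permanent: if each diagonal entry of $T$ has density at most $b$ and is independent of the other entries, then for every fixed $A$,
\begin{align}\label{FG bound}
\p\Big[|\per(A+T)|^{1/n}\le t\Big]\le 2bnt.
\end{align}
The reason is that adding a row and a column is unlikely to make the permanent much smaller. The bound \eqref{FG bound} does not identify the exponential rate. We find the rate by using this mechanism on only a small fraction of the rows, and a moment computation on the others.

\smallskip

Let $\xi$ be a complex random variable with
\begin{align}\label{moments}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \E|\xi|^4<\infty .
\end{align}
Given a nonnegative $n\times n$ matrix $S=(s_{ij})$, the \emph{profile}, let $X_{ij}=\sqrt{s_{ij}}\,\xi_{ij}$, where the $\xi_{ij}$ are independent copies of $\xi$. Fix $d\ge1$ and $K\ge1$. We call $S$ a \emph{band profile of width $W$} if it is indexed by the torus $(\Z/L\Z)^d$, where $n=L^d$ and $1\le W\le L$, if it is symmetric and doubly stochastic, and if, for the $\ell^\infty$ distance,
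\begin{align}\label{band}
s_{ij}\le\frac{K}{W^d},\qquad s_{ij}\ge\frac1{KW^d}\ \text{ if }\dist(i,j)\le W,\qquad s_{ij}=0\ \text{ if }\dist(i,j)>KW .
\end{align}
The logarithmic potential of the uniform measure on the unit disc is
$$
U(z)\dfn\begin{cases}(|z|^2-1)/2&|z|\le1,\\ \log|z|&|z|\ge1.\end{cases}
$$

\begin{thm}\label{band thm}
Fix $d$, $K$ and a random variable $\xi$ satisfying \eqref{moments}. There is a constant $C_0$ such that for every sequence of band profiles with $n\to\infty$ and $W^d\ge C_0\log n$, and for every $z\in\CC$,
$$
\frac1n\log|\per(z-X)|\longrightarrow U(z)\qquad\text{in probability.}
$$
\end{thm}

For example, let $Y$ have independent random signs on the $2W+1\le n$ central cyclic diagonals, and zeros elsewhere. If $W\ge C_0\log n$, then with probability tending to one
$$
|\per Y|=\Big(\frac{2W+1}{e}\Big)^{n/2}e^{o(n)}.
$$
The order $\log n$ in Theorem \ref{band thm} cannot be lowered. Indeed, if $\p[\xi=0]>0$ and $W^d\le c\log n$ with $c$ small, then $X$ has a zero row with high probability.

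\smallskip

For continuous entries, neither a geometry nor a rate of growth is needed.

\begin{thm}\label{profile thm}
Assume \eqref{moments}, and assume that for some $b,\alpha>0$,
\begin{align}\label{holder}
\sup_{w\in\CC}\p\Big[|\xi-w|\le t\Big]\le bt^\alpha\qquad\text{for all }t>0.
\end{align}
For every $z\in\CC$ there are $C,c>0$, depending only on $z$ and $\xi$, such that if $S$ is doubly stochastic with entries at most $s\le c$, then for $0<t<1$,
$$
\p\Big[\Big|\frac1n\log|\per(z-X)|-U(z)\Big|\ge Cs^{1/10}+t\Big]\le2e^{-cnt^2}.
$$
\end{thm}

Condition \eqref{holder} holds whenever $\xi$ has a bounded density on $\R$ or on $\CC$. The profile may be, for instance, the normalized adjacency matrix of any regular directed graph of large degree.

\begin{cor}\label{main cor}
Under the assumptions of Theorem \ref{band thm}, $\mu_X$ converges weakly in probability to the uniform measure on the unit disc. Under the assumptions of Theorem \ref{profile thm}, the convergence holds almost surely along every sequence of profiles, indexed by $n$, with $s\to0$.
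\end{cor}

For general profiles, some continuity is necessary even for the roots. Arrange the indices in a cycle of layers of size $k$, and let $s_{ij}=1/k$ when $j$ is in the layer that follows the layer of $i$. If $\p[\xi=0]>0$ and $k^2\le c\log n$, then with high probability one of the $k\times k$ blocks vanishes, and $\per(z-X)=z^n$.

\smallskip

To reach discrete entries we prove a version of the mechanism behind \eqref{FG bound}, in which a square block plays the role of one continuous entry. The permanent of an empty matrix is $1$.

\begin{thm}\label{block thm}
Let $A$ be any $n\times n$ complex matrix, and let $A_0$ be its upper left $(n-m)\times(n-m)$ corner. Let $T$ vanish outside the lower right $m\times m$ corner. Assume that the entries of $T$ in that corner are independent and that, for some $\tau,\rho>0$, each of them satisfies
\begin{align}\label{anti}
\sup_{w\in\CC}\p\Big[|T_{ij}-w|<\tau\Big]\le1-\rho .
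\end{align}
Then, with $C,c>0$ depending only on $\rho$,
$$
\p\Big[|\per(A+T)|<\tau^m|\per A_0|\Big]\le Ce^{-cm}.
$$
\end{thm}

This is a small ball counterpart of \eqref{HKS bound}. Its proof follows the strategy of \cite{HKS}: a recursion on the size, in which one row is compared with a sparser row by a Fourier argument going back to \cite{Hal,KKS}. We also expose rows and columns together, in the spirit of \cite{KS}. Two further ideas are borrowed. The expression of a fourth moment through the cycles formed by two matchings appears in \cite{KKLLL}, and the use of concentration to amplify an exponentially small second moment bound appears in \cite{Fr}.

\smallskip

The proofs never use the signs of the terms of the permanent, so they apply to the determinant as well. For eigenvalues of band matrices, the circular law has been studied through singular values in \cite{JJLO,Ti,Han}, among other works.

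\smallskip

Section \ref{section fixed} treats a fixed bandwidth. There we prove that the growth rate and the limiting distribution of the roots exist when the diagonal is continuous and the remaining entries are stationary and ergodic. We do not identify these limits. We also leave open whether the circular law for band matrices with discrete entries persists when $W^d$ grows more slowly than $\log n$.

\section{Proof of Theorem \ref{block thm}}

Throughout the paper, $C$ and $c$ are positive constants that may change from line to line. We start with the comparison inequality for a single row.

\begin{lem}\label{compare}
For all $\rho,\gamma>0$ there are $k,\beta>0$ with the following property. Let $\zeta_1,\dots,\zeta_m$ be independent and satisfy \eqref{anti} with $\tau=1$. Then there are independent $Z_1,\dots,Z_m$ with $\p[|Z_j|\ge1]\ge\beta$ such that
$$
\p\Big[\Big|a+\sum_jv_j\zeta_j\Big|<1\Big]\le\gamma\,\p\Big[\Big|\sum_jv_jZ_j\Big|<1\Big]
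$$
for every $a\in\CC$ and every $v\in\CC^m$ having at least $k$ coordinates of modulus at least $1$.
\end{lem}

\begin{proof}
Identify $\CC$ with $\R^2$. Let $r$ be a large integer and $\lambda=1/(16r^4)$. Let $\tilde\zeta_j$ be the difference of two independent copies of $\zeta_j$, so that $\p[|\tilde\zeta_j|\ge1]\ge\rho$. Let $Z_j$ be the sum of a Poisson$(\lambda)$ number of independent copies of $\tilde\zeta_j$. We may take $\beta=\lambda e^{-\lambda}\rho$. Put
$$
g(t)=\sum_j\E\big(1-\cos\langle t,v_j\tilde\zeta_j\rangle\big)=\frac12\sum_j\E\big|1-e^{i\langle t,v_j\tilde\zeta_j\rangle}\big|^2 .
$$
The function $\sqrt g$ is continuous, even and subadditive. The characteristic function of $\sum v_jZ_j$ is $e^{-\lambda g}$, and that of $a+\sum v_j\zeta_j$ has modulus at most $e^{-g/2}$.

Let $\varphi$ be the convolution square of the indicator of $\{|t|\le1/4\}$. Both $\varphi$ and $\hat\varphi$ are nonnegative, $\varphi$ is supported in $\{|t|\le1/2\}$, and $\hat\varphi\ge c$ on $\{|t|\le2\}$. Using $\hat\varphi$ and $\varphi$ as test functions gives, with absolute constants,
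\begin{align*}
\p\Big[\Big|a+\sum_j v_j\zeta_j\Big|<1\Big]&\le C\int_{|t|\le1}e^{-g/2}\,dt,\\
\p\Big[\Big|\sum_j v_jZ_j\Big|<1\Big]&\ge c\,\mathcal I,\qquad\text{where }\ \mathcal I\dfn\int_{|t|\le2}e^{-\lambda g}\,dt .
\end{align*}

For $|y|\ge1$, the average of $1-\cos\langle t,y\rangle$ over the unit disc is at least $c$. Hence the maximum of $g$ on this disc is at least $c\rho k$. If $k$ is large, we can therefore find $t_1,\dots,t_r$ in the disc with $\sqrt{g(t_l)}=3lr$. Let $F=\{|t|\le1:g(t)\le r^2\}$. On $F+t_l$ we have $|\sqrt g-3lr|\le r$. So these translates are disjoint and $\lambda g\le1$ on each of them, which gives $\mathcal I\ge r|F|/e$. On the rest of the unit disc, $e^{-g/2}\le e^{-r^2/4}e^{-\lambda g}$. Thus
$$
\int_{|t|\le1}e^{-g/2}\,dt\le\Big(\frac er+e^{-r^2/4}\Big)\mathcal I,
$$
and it remains to choose $r$ large in terms of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{block thm}]
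After dividing the last $m$ rows by $\tau$ we may assume that $\tau=1$. We may also assume that $\per A_0\ne0$. Label the rows and columns of the random block by $[m]=\{1,\dots,m\}$. For $I,J\subset[m]$ of equal size, take the submatrix of $A+T$ formed by the rows and columns of $A_0$, the rows $I$ and the columns $J$. Let $\Pi(I,J)$ be its permanent divided by $\per A_0$. Call $(I,J)$ \emph{heavy} if $|\Pi(I,J)|\ge1$, and \emph{light} otherwise. Write $D_l=([l],[l])$, and note that $D_0$ is heavy.

Let $\pi(m)$ be the supremum of $\p[D_m\text{ is light}]$ over all admissible $n$, $A$ and $T$. We derive a recursion for $\pi$.

\smallskip

\emph{Step 1: long runs of light pairs.} We claim that for $1\le t<m$,
\begin{align}\label{run}
\p\Big[D_{m-t},\dots,D_{m-1}\text{ are light}\Big]\le C_1\sum_{j=t}^{m-1}e^{-c_1j}\pi(m-j),
\end{align}
where $C_1,c_1>0$ depend only on $\rho$.

Suppose that the entries in $[l]\times[l]$ have been exposed, and that we hold a heavy pair $(I,J)$ with $I,J\subset[l]$ and \emph{deficiency} $h=l-|I|\ge1$. Expose row $l+1$ in the columns $[l]$. For $j\in[l]\setminus J$,
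$$
\Pi(I\cup\{l+1\},J\cup\{j\})=T_{l+1,j}\,\Pi(I,J)+a_j,
$$
where $a_j$ involves row $l+1$ of $T$ only through the columns $J$. By \eqref{anti} and independence, one of these $h$ pairs is heavy with conditional probability at least $1-(1-\rho)^h$. If so, take the first such pair. Then expose column $l+1$ in the rows $[l+1]$, and try in the same way to add this column together with one of the $h$ rows in $[l]\setminus I$.

If both attempts succeed, we hold a heavy pair of deficiency $h-1$ in $[l+1]$. Otherwise we keep $(I,J)$, whose deficiency is now $h+1$. So the deficiency moves by $\pm1$, and it goes down with conditional probability at least $(1-(1-\rho)^h)^2$. This is always at least $\rho^2$, and is at least $3/4$ for $h\ge h_0(\rho)$. By comparison with a birth and death chain, the time needed to go from $1$ to $0$ has an exponential tail, with constants depending only on $\rho$. If the deficiency is $0$ at time $l$, then $D_l$ is heavy.

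On the event in \eqref{run}, there is $t\le j\le m-1$ such that $D_{m-j-1}$ is heavy and $D_{m-j},\dots,D_{m-1}$ are light. The conditions on $D_{m-j-1}$ and $D_{m-j}$ have probability at most $\pi(m-j)$, and they provide a heavy pair of deficiency $1$ at time $m-j$. The walk started from this pair must then avoid $0$ for $j-1$ steps. This proves \eqref{run}.

\smallskip

Fix $t$ so that $2C_1\sum_{j\ge t}e^{-c_1j/2}\le1/4$, and put $\alpha_r=4^{r-t}/(2t)$ for $0\le r\le t$. Fix $\gamma$ so that $\sum_{r=1}^t4\gamma/\alpha_r\le1/8$, and take $k,\beta$ from Lemma \ref{compare}. Assume that $m\ge m_0$, where $\alpha_0(m_0-t)/2\ge k$. Let $f_r$ be the proportion of heavy pairs among those with $|I|=|J|=m-r$. If $D_m$ is light then $f_0=0$, so one of the following events occurs:
$$
\mathcal E_0=\{f_r<\alpha_r\text{ for all }1\le r\le t\},\qquad \mathcal E_r=\{f_{r-1}<\alpha_r/4,\ f_r\ge\alpha_r\}\quad(1\le r\le t).
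$$
Relabel the rows and the columns of the block by independent uniform permutations. On $\mathcal E_0$, the event in \eqref{run} then has conditional probability at least $1-\sum_{r=1}^t\alpha_r\ge1/2$. Since \eqref{run} holds for every labelling, $\p[\mathcal E_0]$ is at most twice its right hand side.

\smallskip

\emph{Step 2: the events $\mathcal E_r$ for $r\ge1$.} Consider the triples $(I,J,i)$ with $|I|=|J|=m-r+1$ and $i\in I$. For $j\in J$ put $v_j=\Pi(I\setminus\{i\},J\setminus\{j\})$. Call the triple \emph{rich} if $|v_j|\ge1$ for at least $\alpha_r|J|/2$ values of $j$. On $\mathcal E_r$, the proportion of rich triples is at least $\alpha_r/2$. Hence the proportion of triples that are rich and have $(I,J)$ light is at least $\alpha_r/4$.

Fix a triple. We have $\Pi(I,J)=a+\sum_{j\in J}v_jT_{ij}$, where $a$ and $v$ do not involve row $i$ of $T$. By Lemma \ref{compare}, with $Z$ independent of $T$,
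$$
\p\Big[(I,J,i)\text{ is rich and }(I,J)\text{ is light}\Big]\le\gamma\,\p\Big[\Big|\sum_{j\in J}v_jZ_j\Big|<1\Big].
$$
The last sum is the value of $\Pi(I,J)$ after the whole of row $i$ is replaced by the vector that equals $Z$ on $J$ and $0$ on the columns of $A_0$. Except with probability $e^{-\beta(m-r)}$, some $j$ has $|Z_j|\ge1$. Condition on $Z$ and on column $j$ of $T$, and adjoin row $i$ and column $j$ to the fixed corner. The new corner has permanent $Z_j\per A_0$, and the remaining random block has size $m-r$. Therefore the conditional probability that the sum has modulus less than $1$ is at most $\pi(m-r)$. By Markov's inequality,
$$
\p[\mathcal E_r]\le\frac{4\gamma}{\alpha_r}\Big(\pi(m-r)+e^{-\beta(m-r)}\Big).
$$

\smallskip

Altogether, for $m\ge m_0$,
$$
\pi(m)\le2C_1\sum_{j=t}^{m-1}e^{-c_1j}\pi(m-j)+\sum_{r=1}^t\frac{4\gamma}{\alpha_r}\Big(\pi(m-r)+e^{-\beta(m-r)}\Big).
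$$
Let $c=\min\{c_1/2,\beta,(\log2)/t\}$ and $C=e^{cm_0}$. The bound $\pi(m)\le Ce^{-cm}$ is trivial for $m\le m_0$. If it holds for all sizes below $m$, then the recursion gives $\pi(m)\le(\frac14+\frac12)Ce^{-cm}$, which completes the induction.
\end{proof}

\section{Moments of the permanent}

From now on $x=|z|^2$, and $\J$ is the all-ones matrix. Put $u(x)=2U(z)$, and note that for $x>0$,
\begin{align}\label{legendre}
u(x)=\max_{0\le p\le1}\Big[(1-p)\log\frac{x}{1-p}-p\Big].
\end{align}
We first reduce the second and fourth moments to permanents of nonnegative matrices.

\begin{lem}\label{moment lem}
Let $S$ be any $n\times n$ profile with entries at most $s$. Then
$$
\E|\per(z-X)|^2=\per(x+S).
$$
Let $\kappa=\max\{5,\E|\xi|^4\}$ and $\eta=\sqrt{\kappa s}$. If $z=0$ or $\sqrt s\,\E|\xi|^3\le|z|$, then
$$
\E|\per(z-X)|^4\le e^{2\eta n}\Big[\per\Big(x+S+\frac\eta n\J\Big)\Big]^2 .
$$
\end{lem}

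\begin{proof}
Form a bipartite multigraph on the rows and columns. Each pair $(i,j)$ is joined by a \emph{random} edge, with value $-X_{ij}$ and weight $s_{ij}$. Each pair $(i,i)$ is also joined by a \emph{fixed} edge, with value $z$ and weight $x$. The weight $w(\cdot)$ of a set of edges is the product of their weights. Then $\per(z-X)$ is the sum, over perfect matchings, of the product of the values. These products are orthogonal, which proves the first formula.

The fourth moment is a sum over quadruples of perfect matchings. A quadruple contributes only if no random edge is used exactly once. Each vertex has only one fixed edge, so the multiplicities at a vertex are $(4)$, $(2,2)$ or $(3,1)$. Thus every component of the union is a single edge or an even cycle, possibly of length two. On a cycle $\mathcal C$, each of the four matchings is one of the two perfect matchings of $\mathcal C$. There are two cases.
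\begin{itemize}
\item All multiplicities are $2$. This happens in $6$ ways, each contributing a factor of modulus at most $w(\mathcal C)$.
\item Random edges of multiplicity $3$ alternate with fixed edges of multiplicity $1$. This happens in at most $4$ ways. Since $|z|s_{ij}^{3/2}\E|\xi|^3\le xs_{ij}$, each again contributes at most $w(\mathcal C)$.
\end{itemize}
A single edge $e$ contributes $w(e)^2$ if it is fixed, and at most $\kappa w(e)^2$ if it is random. In the union of an ordered pair of perfect matchings, each cycle arises in two ways. Every cycle contains a random edge. Hence
$$
\E|\per(z-X)|^4\le\sum_{M,M'}w(M)w(M')\,\kappa^{k(M,M')},
$$
where $k(M,M')$ is the number of components of $M\cup M'$ that contain a random edge.

In each such component, delete one random edge from one of the two matchings. The component becomes a path whose two ends are missed by that matching, so the deletions can be undone uniquely. Each deleted edge has weight at most $s$. If $Z_k$ is the total weight of the matchings with $n-k$ edges, it follows that
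$$
\E|\per(z-X)|^4\le\Big(\sum_k\eta^{2k}Z_k\Big)^2 .
$$
Finally, $(\eta n)^k/k!\le e^{\eta n}$, and so
\[
\sum_k\eta^{2k}Z_k\le e^{\eta n}\sum_kk!\Big(\frac\eta n\Big)^kZ_k=e^{\eta n}\per\Big(x+S+\frac\eta n\J\Big).\qedhere
\]
\end{proof}

The next two lemmas bound such permanents from above and from below.

\begin{lem}\label{upper lem}
Let $B$ be a nonnegative $n\times n$ matrix with column sums at most $1$ and entries at most $s\in(0,1]$. For all $x_1,\dots,x_n\ge0$,
$$
\log\per\big(\operatorname{diag}(x_i)+B\big)\le\sum_iu(x_i)+5s^{1/5}n .
$$
\end{lem}

\begin{proof}
By continuity we may assume that all $x_i>0$. Put $\e=s^{1/5}$. For $I\subset[n]$, let $B_I$ be the principal submatrix on $I$, and let $r_i(I)=\sum_{j\in I}B_{ij}$.

We bound $\per B_I$, when it is nonzero, by the random order argument of \cite{R}. Let $\sigma$ be a random permutation of $I$ with law proportional to $\prod B_{i\sigma(i)}$. Give the rows independent uniform labels $t_i\in[0,1]$, and put $R_i=\sum_{k:t_k\le t_i}B_{i\sigma(k)}$. Suppose that the rows, in decreasing order of their labels, choose unused columns with probabilities proportional to the entries. This produces $\sigma$ with probability $\prod(B_{i\sigma(i)}/R_i)$. Since relative entropy is nonnegative, $\log\per B_I\le\sum_i\E\log R_i$. Also $\E[R_i\mid\sigma,t_i]\le s+t_ir_i(I)\le(r_i(I)+\e)(t_i+\e^4)$. Jensen's inequality and the bound $\int_0^1\log(t+\e^4)\,dt\le-1+2\e$ now give
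$$
\per B_I\le\prod_{i\in I}(r_i(I)+\e)e^{-1+2\e}.
$$
Expanding in the $x_i$, we see that the permanent in the lemma is at most $e^{2\e n}Z$, where
$$
Z=\sum_{I\subset[n]}\ \prod_{i\notin I}x_i\prod_{i\in I}\frac{r_i(I)+\e}{e}.
$$

Let $I$ be random, with law proportional to the terms of this sum. With $H$ denoting entropy,
$$
\log Z=H(I)+\E\Big[\sum_{i\notin I}\log x_i+\sum_{i\in I}\big(\log(r_i(I)+\e)-1\big)\Big].
$$
Let $\Gamma$ contain each index with probability $\e$, independently of everything else. Let $\mathcal F$ be generated by $\Gamma$ and $I\cap\Gamma$, and let $p_i=\p[i\in I\mid\mathcal F]$. By subadditivity of entropy,
$$
H(I)\le\e n-\E\sum_i\big[p_i\log p_i+(1-p_i)\log(1-p_i)\big].
$$
The $\mathcal F$-measurable variable $r_i(I\cap\Gamma)/\e$ approximates $r_i(I)$ with mean square error at most $\sum_jB_{ij}^2/\e$. The conditional expectation $(Bp)_i$ does at least as well. Since $\sum_{i,j}B_{ij}^2\le sn$, the Cauchy--Schwarz inequality gives $\sum_i\E|r_i(I)-(Bp)_i|\le\e^2n$. The function $\log(\cdot+\e)$ is $\e^{-1}$-Lipschitz on $[0,\infty)$, and therefore
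$$
\log Z\le2\e n+\E\sum_i\Big[(1-p_i)\log\frac{x_i}{1-p_i}-p_i\Big]+\E\sum_ip_i\log\frac{(Bp)_i+\e}{p_i}.
$$
The first sum is at most $\sum u(x_i)$, by \eqref{legendre}. The second is at most $\sum((Bp)_i+\e-p_i)\le\e n$, by the assumption on the column sums.
\end{proof}

For the lower bound we use the form of Schrijver's inequality \cite{S} due to Gurvits \cite{G,GS}: if $A$ is nonnegative and $P$ is doubly stochastic, then
\begin{align}\label{bethe}
\log\per A\ge\sum_{i,j}\Big[P_{ij}\log\frac{A_{ij}}{P_{ij}}+(1-P_{ij})\log(1-P_{ij})\Big].
\end{align}
Here and below, a logarithm with coefficient zero contributes zero.

\begin{lem}\label{lower lem}
Let $S$ be nonnegative, $x\ge0$ and $y_1,\dots,y_n>0$. Put $h_i=x+y_i^2$ and $q_i=y_i/h_i$. Assume that $Sq=S^{\mathsf T}q\le y$ coordinatewise, and put $\theta_i=q_i(y_i-(Sq)_i)$. Then
$$
\log\per(x+S)\ge\sum_i(\log h_i-q_iy_i)-\sum_i\theta_i\Big(1+\log^+\frac{h_i}{s_{ii}}\Big).
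$$
\end{lem}

\begin{proof}
Let $p_i=q_iy_i=1-x/h_i$, so that $q_i^2=p_i/h_i$. For $i\ne j$ put $P_{ij}=q_is_{ij}q_j$. The off-diagonal entries in row $i$, and those in column $i$, have the same sum $p_i'=p_i-\theta_i-q_i^2s_{ii}$. Setting $P_{ii}=1-p_i'$ makes $P$ doubly stochastic. Let $a_i=(x+s_{ii})/h_i$. Using $(1-t)\log(1-t)\ge-t$ off the diagonal, we get from \eqref{bethe}
$$
\log\per(x+S)\ge\sum_i\Big[\log h_i+p_i'\log\frac{p_i'}{p_i}-p_i'-P_{ii}\log\frac{P_{ii}}{a_i}\Big].
$$
We have $p_i'\log(p_i'/p_i)-p_i'\ge-p_i$. Moreover $P_{ii}\le a_i+\theta_i$, because $q_i^2\le1/h_i$. The last term needs attention only when $P_{ii}>a_i$, and in that case
\[
P_{ii}\log\frac{P_{ii}}{a_i}\le\theta_i\log\frac1{a_i}+a_i\log\frac{P_{ii}}{a_i}\le\theta_i\Big(\log^+\frac{h_i}{s_{ii}}+1\Big).\qedhere
\]
\end{proof}

In particular, suppose that for each $i$, row $i$ and column $i$ of $S$ have the same sum $r_i\le1$. Then
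\begin{align}\label{lower}
\log\per(x+S)\ge nu(x)-\sum_i(1-r_i)\log\frac e{s_{ii}} .
\end{align}
For $x<1$ this is Lemma \ref{lower lem} with $y_i=\sqrt{1-x}$. For $x\ge1$ it follows from $\per(x+S)\ge x^n$.

\section{Proof of Theorem \ref{profile thm}}

Put $f=\per(z-X)$ and $F=\log|f|$. Constants may now depend on $z$ and $\xi$.

\begin{proof}[Proof of Theorem \ref{profile thm}]
Consider the convex function
$$
\psi(\lambda)=\log\E|f|^\lambda-\lambda nU(z),\qquad 0<\lambda\le4.
$$
Since $s\ge1/n$, the matrix $B=(S+\eta\J/n)/(1+\eta)$ is doubly stochastic with entries at most $s$. Also $\per(x+S+\eta\J/n)\le(1+\eta)^n\per(x+B)$. For small $s$, Lemmas \ref{moment lem} and \ref{upper lem} and inequality \eqref{lower} give
\begin{align}\label{psi}
0\le\psi(2)\le5s^{1/5}n,\qquad\psi(4)\le Cs^{1/5}n .
\end{align}
By convexity, $\psi(\lambda)\ge-Cs^{1/5}n$ for $0<\lambda\le2$.

\smallskip

We next show that $F$ is concentrated. Let $Y=a+\sum_jv_j\xi_j$, where $|a|^2+\|v\|_2^2=1$ and the $\xi_j$ are independent copies of $\xi$. We claim that $\p[|Y|\le t]\le Ct^c$ for small $t$. If $\|v\|_2\le t^{1/4}$, this follows from Chebyshev's inequality. If some $|v_j|\ge t^{1/2}$, it follows from \eqref{holder}. In the remaining case, the real or the imaginary part of $Y$ has variance at least $\|v\|_2^2/2$. The Berry--Esseen theorem then bounds the probability by
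$$
C\,\frac{t+\max_j|v_j|}{\|v\|_2}\le Ct^{1/4}.
$$
This proves the claim. As $\E|Y|^2=1$, we obtain
\begin{align}\label{bmo}
\E\exp\big(c\,\big|\log|Y|\big|\big)\le C .
\end{align}

By \eqref{psi}, $f$ is a nonzero polynomial in independent variables without atoms, so $f\ne0$ almost surely. Given all the rows except row $i$, it is thus a nonzero multiple of a variable of the form $Y$. Let $F^{(i)}$ be the value of $F$ after row $i$ is resampled. By \eqref{bmo}, the conditional expectation of $\exp(c|F-F^{(i)}|)$ given the other rows is bounded. Resampling the rows one at a time shows that $F$ is integrable.

Let $\mathcal F_i$ be generated by the first $i$ rows. The martingale differences of $F$ are $\Delta_i=\E[F-F^{(i)}\mid\mathcal F_i]$. Jensen's inequality gives $\E[e^{c|\Delta_i|}\mid\mathcal F_{i-1}]\le C$. Consequently, for a smaller $c$,
\begin{align}\label{mgf}
\E e^{\lambda(F-\E F)}\le e^{C\lambda^2n}\qquad\text{for }|\lambda|\le c .
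\end{align}

\smallskip

For $0<\lambda\le c$ we now have
$$
-Cs^{1/5}n\le\psi(\lambda)\le\lambda\big(\E F-nU(z)\big)+C\lambda^2n .
$$
The choice $\lambda=s^{1/10}$ gives $\E F\ge nU(z)-Cs^{1/10}n$. In the other direction, $\E F\le nU(z)+\psi(2)/2$ by Jensen's inequality. The theorem follows from these two bounds, \eqref{psi}, and Chernoff's inequality applied to \eqref{mgf}.
\end{proof}

\section{Proof of Theorem \ref{band thm}}

For discrete entries \eqref{bmo} can fail, since one row may make the permanent vanish. Instead, we use the moments to find a large minor, and then put back the missing rows and columns in blocks.

Put $M=z-X$ and $D=W^d$. We write $M_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $M_I=M_{I,I}$. We assume that $D$ is large. Constants may depend on $d$, $K$, $\xi$ and $z$, and the notation $o(\cdot)$ refers to $D\to\infty$, uniformly in the profile.

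Since $\xi$ is not constant, there is $\rho>0$, depending only on $\xi$, such that for large $D$ all the $X_{ij}$ with $\dist(i,j)\le W$ satisfy \eqref{anti} with $\tau=1/D$. Let $|I|=|J|$. Let $I'$ and $J'$ be sets of size $m$, disjoint from $I$ and $J$ respectively, such that $I'\cup J'$ has diameter at most $W$. Theorem \ref{block thm} gives, conditionally on all the entries outside $I'\times J'$,
\begin{align}\label{add}
\p\Big[|\per M_{I\cup I',J\cup J'}|<D^{-m}|\per M_{I,J}|\Big]\le Ce^{-cm},
\end{align}
where $C,c$ depend only on $\xi$.

\smallskip

Divide $\Z/L\Z$ into arcs of lengths between $W/8$ and $W/2$. A \emph{cell} is a product of $d$ arcs. It has between $8^{-d}D$ and $D$ points, and the union of two cells with a common face has diameter at most $W$.

Let $\ell=\lceil D^{1/(64d)}\rceil$. If there are at most $2\ell$ arcs, the whole torus is declared to be the only \emph{window}. Otherwise, group the arcs into runs of between $\ell$ and $2\ell$ consecutive arcs, and discard the first $\lceil8K\rceil+1$ arcs of each run. The windows are then the products of $d$ shortened runs. In both cases, distinct windows are at distance greater than $KW$, and at most $Cn/\ell$ points lie in no window.

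\begin{prp}\label{window prp}
For every window $Q$, with probability at least $1-1/D$,
$$
\log|\per M_Q|\ge|Q|\big(U(z)-o(1)\big).
$$
\end{prp}

\begin{proof}
Set aside $m=\lceil D^{31/32}\rceil$ points in each cell of $Q$, and let $R$ be the set of these points. Put $V=Q\setminus R$, $N=|V|$ and $f=\per M_V$. Then
$$
|R|\le CD^{-1/32}|Q|,\qquad cD\le N\le CD^{65/64}.
$$

\emph{Step 1: moments.} Let $r_i$ be the row sums of the symmetric matrix $S_V$. The sum $\sum_{i\in V}(1-r_i)$ is at most $|R|$ plus the number of points of $Q$ within distance $KW$ of its complement. This is at most $|R|+C|Q|/\ell=o(|Q|/\log D)$. Since $s_{ii}\ge1/(KD)$, inequality \eqref{lower} gives
\begin{align}\label{second}
\log\E|f|^2\ge2|Q|\big(U(z)-o(1)\big).
\end{align}
We also need the following comparison, whose error is much smaller than that of \eqref{second}:
\begin{align}\label{ratio}
\E|f|^4\le e^{\delta N}\big(\E|f|^2\big)^2,\qquad\delta=D^{-1/8}.
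\end{align}

To prove it, let $\e=D^{-1/7}$ and consider the equations
$$
y=\e+S_Vq,\qquad q_i=\frac{y_i}{h_i},\qquad h_i=x+y_i^2 .
$$
These are the symmetric case of the equations used for variance profiles in \cite{CHNR}. As $q_i\le1/y_i$, Brouwer's theorem gives a solution $y\in[\e,\e+1/\e]^V$. Let $\Sigma$ be the sum of the $q_i$ over the part of $V$ in one cell. For $i$ in this part, $q_i\Sigma/(KD)\le q_iy_i\le1$. Summing over $i$ gives $\Sigma^2\le KD^2$, and hence $\sum_{i\in V}q_i\le CN$. Put $\Phi=\sum_i(\log h_i-q_iy_i)$. Lemma \ref{lower lem} applies with $\theta_i=\e q_i$, and gives
$$
\log\E|f|^2\ge\Phi-C\e N\log D .
$$

In Lemma \ref{moment lem} we have $\eta\le CD^{-1/2}\le\e^2$. Multiply row $i$ of $x+S_V+\eta\J/N$ by $q_i$, and divide column $j$ by $y_j$. This divides the permanent by $\prod h_i$. The resulting matrix is $\operatorname{diag}(x_i)+B$, where
$$
x_i=1-q_iy_i,\qquad B_{ij}=\frac{q_i(s_{ij}+\eta/N)}{y_j}\le C\e^5,\qquad\sum_iB_{ij}\le\frac{(S_Vq)_j+\eta/\e}{y_j}\le1 .
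$$
Since $u(x_i)=-q_iy_i$, Lemmas \ref{moment lem} and \ref{upper lem} give $\log\E|f|^4\le2\Phi+C\e N$. This proves \eqref{ratio}.

\smallskip

\emph{Step 2: a large minor.} By \eqref{ratio} and the Paley--Zygmund inequality,
$$
\p\Big[|f|^2\ge\tfrac12\E|f|^2\Big]\ge\tfrac14e^{-\delta N}.
$$
Let $w_i$ be the $\ell^1$ norm of row $i$ of $M_V$. We have $\E w_i\le|z|+\sqrt N\le N$. By independence, the product $\prod_i\max\{1,w_i/N^2\}$ has mean at most $e$. Let $\mathcal A$ be the set of values of $M_V$ for which $|f|^2\ge\frac12\E|f|^2$ and this product is at most $e^{2\delta N}$. Then
$$
\p[M_V\in\mathcal A]\ge\tfrac14e^{-\delta N}-e^{1-2\delta N}\ge e^{-2\delta N}.
$$

Let $\Delta$ be the least number of rows of $M_V$ that must be changed to reach $\mathcal A$. The bounded differences inequality \cite{M}, applied to both tails of $\Delta$, gives
$$
\p[\Delta=0]\,\p[\Delta\ge t]\le e^{-t^2/N}.
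$$
Take $t=2\sqrt\delta N$. With probability at least $1-e^{-2\delta N}$, there is $M'\in\mathcal A$ which agrees with $M_V$ outside a set $I$ of at most $t$ rows. Expanding $\per M'$ along these rows,
$$
|\per M'|\le N^{2t}e^{2\delta N}\max_{|J|=|I|}|\per M_{V\setminus I,V\setminus J}| .
$$
By \eqref{second}, on this event there are $I,J\subset V$ with $|I|=|J|\le t$ and
\begin{align}\label{minor}
\log|\per M_{V\setminus I,V\setminus J}|\ge|Q|\big(U(z)-o(1)\big).
\end{align}

\smallskip

\emph{Step 3: restoring the rows and columns.} We have $t\le CD^{61/64}$. Hence $t\le m$, and the number of possible pairs $(I,J)$ is at most $(N+1)^{2t}=e^{o(m)}$. Fix one of these pairs.

Order the cells of $Q$ as $Q_1,\dots,Q_\nu$ so that consecutive cells have a common face. List the missing rows $R\cup I$ in the order of their cells. Cut the list into $\nu$ groups of size $m$, except that the last group has size $m+|I|$. Do the same for the missing columns $R\cup J$. In each list, the first $a$ cells contain between $am$ and $(a+1)m$ elements. Therefore the $a$-th group of rows and the $a$-th group of columns both lie in $Q_{a-1}\cup Q_a$, where $Q_0=\emptyset$.

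We may thus add the groups one after another, applying \eqref{add} each time. Except with probability $C\nu e^{-cm}$,
$$
|\per M_Q|\ge D^{-|R|-t}\,|\per M_{V\setminus I,V\setminus J}| .
$$
By a union bound, this holds for all the pairs $(I,J)$ at once, except with probability $e^{-cm/2}$. In particular it holds for the pair in \eqref{minor}. Since $(|R|+t)\log D=o(|Q|)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band thm}]
By Lemmas \ref{moment lem} and \ref{upper lem}, $\E|\per M|^2\le e^{2nU(z)+o(n)}$. The upper bound follows from Markov's inequality.

For the lower bound, we claim that with probability tending to one,
\begin{align}\label{delete}
|\per M|\ge D^{-|B|}\,|\per M_{B^c}|\qquad\text{for every union of cells }B .
\end{align}
If \eqref{delete} fails, choose a smallest $B$ among those maximizing its right hand side. Then $B$ is nonempty, and every cell $Q'\subset B$ satisfies
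$$
|\per M_{B^c\cup Q'}|<D^{-|Q'|}\,|\per M_{B^c}| .
$$
For a fixed $B$, condition on all the entries outside the diagonal blocks $Q'\times Q'$ of the cells $Q'\subset B$. The event above for $Q'$ then depends only on the block $Q'\times Q'$. So these events are conditionally independent. By \eqref{add}, each has probability at most $Ce^{-cD}$, with constants depending only on $\xi$ and $d$. Summing over nonempty $B$, the probability that \eqref{delete} fails is at most
$$
\big(1+Ce^{-cD}\big)^n-1 .
$$
This tends to zero if $D\ge C_0\log n$ and $C_0$ is large, which proves the claim.

Call a window good if it satisfies the inequality of Proposition \ref{window prp}, and let $B$ be the complement of the union of the good windows. Then $\E|B|\le n(C/\ell+1/D)$, so $|B|\log D/n\to0$ in probability. No nonzero entry joins two different windows. Therefore \eqref{delete} gives
$$
\log|\per M|\ge\sum_{Q\text{ good}}\log|\per M_Q|-|B|\log D\ge nU(z)-o(n)
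$$
with probability tending to one.
\end{proof}

Corollary \ref{main cor} now follows from a standard argument in potential theory.

\begin{proof}[Proof of Corollary \ref{main cor}]
Let $\mu_n$ be finitely supported probability measures whose potentials $u_n(z)=\int\log|z-w|\,d\mu_n(w)$ converge almost everywhere to a finite function $u_\infty$. We show that $\mu_n$ converges weakly to $\frac1{2\pi}\Delta u_\infty$, and that this is a probability measure.

By Egorov's theorem, there is a bounded set $E$ of positive area on which $u_n\le C$ for all large $n$. For every $w$,
$$
\int_E\log|z-w|\,dz\ge|E|\log(1+|w|)-C .
$$
Hence $\int\log(1+|w|)\,d\mu_n$ is bounded, and the $\mu_n$ are tight. By Minkowski's inequality, the $u_n$ are also bounded in $L^2$ of every disc. So $u_n\to u_\infty$ in $L^1_{\mathrm{loc}}$, and taking Laplacians proves the assertion.

In the setting of Theorem \ref{profile thm}, the Borel--Cantelli lemma and Fubini's theorem show that, almost surely, the potentials of $\mu_X$ converge to $U$ almost everywhere. In the setting of Theorem \ref{band thm}, they converge in measure on the product of the probability space with $\CC$, where $\CC$ carries a Gaussian measure. So every subsequence has a further subsequence along which, almost surely, they converge almost everywhere. Since $\frac1{2\pi}\Delta U$ is the uniform measure on the unit disc, both statements follow.
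\end{proof}

\section{The case of a fixed bandwidth}\label{section fixed}

When the bandwidth is fixed, the limit depends on the law of the entries, as diagonal matrices already show. We prove that it exists. The only input is the conditioning step of \cite{FG}, so the off-diagonal entries may be dependent or deterministic.

Let $A=(A_{ij})_{i,j\in\Z^d}$ be a complex random array that is stationary and ergodic under the translations of $\Z^d$, with $A_{ij}=0$ for $\|i-j\|_\infty>W$. Let $T$ be diagonal and independent of $A$, with i.i.d.\ real entries of density at most $b$. Write $\Lambda_L=\{1,\dots,L\}^d$.

\begin{thm}
Let $A$ and $T$ be as above, and assume that $\E\log^+|A_{0j}|<\infty$ for all $j$ and $\E\log^+|T_{00}|<\infty$. Then there is a deterministic function $\phi:\CC\to\R$ such that for every $z\in\CC$, as $L\to\infty$,
$$
L^{-d}\log\big|\per\big(z-(A+T)_{\Lambda_L}\big)\big|\longrightarrow\phi(z)\qquad\text{in }L^1 .
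$$
The normalized counting measures of the permanental roots converge weakly in probability to the probability measure $\frac1{2\pi}\Delta\phi$.
\end{thm}

\begin{proof}
For finite $\Lambda$ put $F(\Lambda)=\log|\per(z-(A+T)_\Lambda)|$, so that $F(\emptyset)=0$. If $F(\Lambda)$ is finite and $i\notin\Lambda$, then
$$
F(\Lambda\cup\{i\})-F(\Lambda)=\log|T_{ii}-w|,
$$
where $w$ is independent of $T_{ii}$. The negative part of this variable has mean at most $\int_0^\infty2be^{-t}\,dt=2b$. By induction, every $F(\Lambda)$ is almost surely finite, and
\begin{align}\label{monotone}
\E\big(F(\Lambda')-F(\Lambda)\big)^+\le2b\,|\Lambda\setminus\Lambda'|\qquad\text{for }\Lambda'\subset\Lambda .
\end{align}
The modulus of a permanent is at most the product of the $\ell^1$ norms of its rows. Hence $\E|F(\Lambda)|\le C|\Lambda|$, and
$$
\phi(z)\dfn\limsup_{k\to\infty}k^{-d}\,\E F(\Lambda_k)
$$
is finite.

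Fix $k$. For a residue class $v$ modulo $(k+W)\Z^d$, let $\Lambda^v$ be the union of the boxes $i+\Lambda_k\subset\Lambda_L$ with $i\in v$. No nonzero entry joins two of these boxes, so $F(\Lambda^v)$ is the sum of the corresponding $F(i+\Lambda_k)$. The pair $(A,T)$ is ergodic, because $A$ is ergodic and $T$ is mixing. By the mean ergodic theorem, the average over $v$ of $L^{-d}F(\Lambda^v)$ converges in $L^1$ to $(k+W)^{-d}\E F(\Lambda_k)$. Averaging \eqref{monotone} over $v$ gives
$$
\limsup_{L\to\infty}\E\Big(\frac{\E F(\Lambda_k)}{(k+W)^d}-\frac{F(\Lambda_L)}{L^d}\Big)^+\le2b\Big(1-\frac{k^d}{(k+W)^d}\Big).
$$
Letting $k\to\infty$ along a sequence that realizes $\phi(z)$, we get $\E(\phi(z)-L^{-d}F(\Lambda_L))^+\to0$. Together with the definition of $\phi(z)$, this gives convergence in $L^1$. The statement about the roots follows as in the proof of Corollary \ref{main cor}.
\end{proof}

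\end{document}
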